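# A short proof of universally consistent vertex classification for latent position graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Tang, Sussman and Priebe asserts that a linear classifier, fitted to the adjacency spectral embedding of a latent position graph by minimizing a convex loss, is universally consistent when the link function is a universal kernel. We give a short proof that compares scores and never estimates an eigenvector. It covers the same losses, dimension rule and minimizers, and it yields almost sure convergence. As in the original argument, the risk is evaluated at a vertex independent of the fitted weights. If the test vertex instead takes part in the embedding, we show that the assertion can fail, and we prove consistency under mild conditions that cover the usual losses. A separate short argument recovers their bound on the estimated feature map, with a better dependence on the spectral gap.

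## 1. Introduction

In binary classification one is given independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ from a distribution on $\mathcal X\times\{-1,1\}$ and must predict the label of a further draw. A rule is *universally consistent* if its error tends to the Bayes error $L^*$ whatever the distribution. In vertex classification the $X_i$ are hidden. One sees a graph in which $i$ and $j$ are joined with probability $\kappa(X_i,X_j)$, for an unknown kernel $\kappa$.

> **Algorithm 1.** *Input:* an adjacency matrix $A$ and labels $Y_1,\dots,Y_n$.
>
> 1. Choose a dimension $d$ from the spectrum of $A$.
> 2. Form $Z=US^{1/2}$ from the $d$ leading eigenpairs of $A$, and call its rows $Z_i$.
> 3. Minimize $\sum_{i\le n}\varphi(Y_i\langle w,Z_i\rangle)$ over $\|w\|\le d$, for a convex loss $\varphi$.
> 4. Label a vertex embedded at $\zeta$ by the sign of its *score* $\langle w,\zeta\rangle$.

The main theorem of Tang, Sussman and Priebe [16, Theorem 4.4] asserts that this procedure is universally consistent for universal kernels. Their proof first shows that $Z$ is close, after a rotation, to the truncated Mercer feature map. That step uses two perturbation theorems for spectral projections, an identification of eigenvectors with projected features, and a perturbation lemma for matrix factorizations.

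None of this is needed for classification. Every vector of scores $Zw$ equals $Ah$ for a short vector $h$, and this controls the estimation error. Conversely, $Av$ is close to a vector of scores for every short $v$, and this controls the approximation error. The only perturbation result required is Weyl's inequality.

Section 2 sets up the model. Section 3 reproves the feature map bound [16, Theorem 3.1]. Section 4 proves the classification theorem without using Section 3, and Section 5 discusses what remains open.

Three points in the statement of [16, Theorem 4.4] need care.

* **The test vertex.** The statement places the test vertex in the embedded graph, so the fitted weights depend on it. The proof treats the two as independent when it identifies the expected test loss with the population risk of those weights. Theorem 4.1(a) proves the result for an independent test vertex, for every loss and every minimizer. For an embedded test vertex it is false in that generality (Proposition A.2). Theorem 4.1(b) proves consistency there under either of two hypotheses, one of which holds for every loss named in [16].
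* **The rank.** As in [16, Section 4], we work with infinite rank. For a universal kernel this means that the latent distribution has infinite support. Without this assumption the theorem fails.
* **The range of the scores.** The Lipschitz estimates in [16] presume that scores lie in $[-d,d]$. We make this explicit by truncating scores when *evaluating* the $\varphi$-risk. This changes neither the classifier nor its error, and it is unnecessary for the losses named in [16].

## 2. Framework

Let $F$ be a Borel probability measure on a compact metric space $\mathcal X$, and let $\kappa:\mathcal X^2\to[0,1]$ be continuous and positive definite. Write $\mathscr H$ for its reproducing kernel Hilbert space and $\kappa_x=\kappa(\cdot,x)$. Then $\|f\|_\infty\le\|f\|_{\mathscr H}$. The kernel is *universal* if $\mathscr H$ is dense in $C(\mathcal X)$.

Draw $X_1,X_2,\dots$ independently from $F$. Given these, join each pair $i<j$ independently with probability $\kappa(X_i,X_j)$. Let $A$ be the adjacency matrix of the first $N$ vertices, and let $K=(\kappa(X_i,X_j))_{i,j\le N}$. Unmarked norms are Euclidean or operator norms, and $\lambda_k(\cdot)$ is the $k$th largest eigenvalue.

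For $d\le N$, let $S$ be the diagonal matrix of the $d$ largest eigenvalues of $A$, with negative values replaced by zero. Let $U$ hold corresponding orthonormal eigenvectors, chosen after a uniformly random relabeling of the vertices so that exchangeability is preserved. Put $Z=US^{1/2}$ and $P=UU^T$. If $\lambda_d(A)>0$, then
$$Z=AUS^{-1/2},\qquad ZZ^T=AP.\tag{2.1}$$
Since $A$ is an adjacency matrix,
$$\|A\|\le N-1,\qquad \|Av\|_\infty\le\sqrt N\,\|v\|.\tag{2.2}$$

Define positive operators on $\mathscr H$, each of trace at most one, by
$$\mathscr Kf=\mathbb E[f(X_1)\kappa_{X_1}],\qquad \mathscr K_Nf=\frac1N\sum_{i\le N}f(X_i)\kappa_{X_i}.$$
The nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathscr K$ are those of the integral operator of $\kappa$ on $L^2(F)$. The nonzero eigenvalues of $\mathscr K_N$ are those of $K/N$. The strong law of large numbers for Hilbert–Schmidt operators gives
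$$\|\mathscr K_N-\mathscr K\|\to0\quad\text{almost surely}.\tag{2.3}$$
Finally, the event
$$\mathcal E=\{\|A-K\|\le5\sqrt N\}$$
has probability at least $1-e^{-N}$ (Appendix B). Almost surely it therefore holds for all large $N$.

### 2.1. Related work

Latent position models go back to Hoff, Raftery and Handcock [9]. Universal consistency was studied for dot product kernels in [13] and for universal kernels in [16]. Tang, Park and Priebe [15] analyzed the out-of-sample embedding used below and showed, through feature map estimates, that it nearly preserves the Bayes error. Finer estimates for embeddings of infinite-rank models appear in [11, 14, 19]. Keriven and Viegas [10] relate risks on graphs to risks of functions on the latent space, with applications to graph neural networks. We know of no earlier proof of the theorem of [16] that bypasses feature map estimation.

Several of our devices are borrowed. The operators $\mathscr K$ and $\mathscr K_N$ are used as in [12]. Approximating a target from the range of $\mathscr K$ is standard in spectral regularization [4], and truncating a noisy matrix without a spectral gap underlies [6]. The scheme of uniform deviation, density and calibration is that of [2, 20]. Section 3 uses the residual form of the Davis–Kahan argument [7].

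For the embedded test vertex we use leave-one-out stability [5] and its connection with leverage scores [1, 8]. Refitting with a possible value of the test label is familiar from conformal prediction [18].

## 3. Estimation of feature maps

Let $\psi_j$ be orthonormal eigenfunctions of the integral operator. Put $\Phi(x)=(\sqrt{\lambda_j}\psi_j(x))_{j\ge1}$ and $\Lambda=\operatorname{diag}(\lambda_j)$, padding with zeros if the rank is finite. Let $\mathbf\Phi$ be the matrix with rows $\Phi(X_i)$, and let $\mathbf\Phi_d$ consist of its first $d$ columns. Mercer's theorem gives $\mathbf\Phi\mathbf\Phi^T=K$ almost surely, and $\mathbb E[\Phi(X_1)\Phi(X_1)^T]=\Lambda$.

The next result implies [16, Theorem 3.1], which has $27\delta^{-2}$ in place of $23\delta^{-1}$.

**Theorem 3.1.** *Let $N\ge2$, $0<\eta\le1/2$ and $\delta=\lambda_d-\lambda_{d+1}>0$. There is a random orthogonal matrix $W$ such that, with probability greater than $1-2\eta$,*
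$$\|ZW-\mathbf\Phi_d\|_F\le23\,\delta^{-1}\sqrt{d\log(N/\eta)}.\tag{3.1}$$
*For each $i$ and $\varepsilon>0$, the $i$th row of $ZW-\mathbf\Phi_d$ has norm exceeding $\varepsilon$ with probability at most $23\,\delta^{-1}\varepsilon^{-1}\sqrt{6d\log N/N}$.*

The idea is that the columns of $\mathbf\Phi$ are already approximate eigenvectors of $A$, so the eigenvectors of $K$ need not be considered.

*Proof.* Let $W$ minimize the left side of (3.1), with ties broken symmetrically in the vertices. Comparison with $\pm I$ bounds the squared minimum by $\|Z\|_F^2+\|\mathbf\Phi_d\|_F^2\le2dN$. With $t=\log(N/\eta)>1$, we may therefore assume $N>256t/\delta^2$.

Put $R=A\mathbf\Phi/N-\mathbf\Phi\Lambda$ and $\hat\lambda_k=\lambda_k(A)/N$. Given $X_i$, the vectors $A_{ij}\Phi(X_j)$, $j\ne i$, are independent, have norm at most one, and have mean $\Lambda\Phi(X_i)$. Apply (B.1) to these $N$ families and to the operators $\Phi(X_j)\Phi(X_j)^T$. Together with $\mathcal E$ and Weyl's inequality, this gives
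$$\max_i\|R_{i\cdot}\|\le4\sqrt{t/N},\qquad \max_{k\le N}|\hat\lambda_k-\lambda_k|\le8\sqrt{t/N},\tag{3.2}$$
outside an event of probability at most $(N+2)e^{-t}<2\eta$. The second bound is below $\delta/2$.

Let $(u_k)$ be an orthonormal eigenbasis of $A$ extending $U$, let $(e_j)$ be the standard basis of $\ell_2$, and let $\Pi$ project onto the first $d$ coordinates. Then
$$u_k^TRe_j=(\hat\lambda_k-\lambda_j)\,u_k^T\mathbf\Phi e_j,\qquad u_k^T(P\mathbf\Phi-\mathbf\Phi\Pi)e_j=(1_{k\le d}-1_{j\le d})\,u_k^T\mathbf\Phi e_j.$$
When the two indicators differ, $|\hat\lambda_k-\lambda_j|\ge\delta/2$. Hence
$$\|P\mathbf\Phi-\mathbf\Phi\Pi\|_F\le2\|R\|_F/\delta\le8\sqrt t/\delta.\tag{3.3}$$

Write $P\mathbf\Phi=ZT$ with $T=S^{-1/2}U^T\mathbf\Phi$, and let $Q=(TT^T)^{1/2}$. Since $\lambda_d(A)\ge N\delta/2$, the matrix $Q^2-I=S^{-1/2}U^T(K-A)US^{-1/2}$ has norm less than one. So $V=Q^{-1}T$ is defined and has orthonormal rows. Using $Q-I=(Q^2-I)(Q+I)^{-1}$, we get
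$$\|ZT-ZV\|_F=\|S^{1/2}(Q-I)\|_F\le\|U^T(K-A)US^{-1/2}\|_F\le5\sqrt{2d/\delta}.$$
Thus $\|ZV-\mathbf\Phi\Pi\|_F\le16\sqrt{dt}/\delta$.

The square of this last norm is $\|Z\|_F^2+\|\mathbf\Phi_d\|_F^2-2\operatorname{tr}(\mathbf\Phi_d^TZV_1)$, where the contraction $V_1$ consists of the first $d$ columns of $V$. By the singular value decomposition, the maximum of the trace over contractions is attained at an orthogonal matrix. This proves (3.1).

Taking $\eta=N^{-2}$ gives $\mathbb E\|ZW-\mathbf\Phi_d\|_F^2\le3\cdot23^2\delta^{-2}d\log N+4d/N$. The rows are exchangeable, so the last claim follows from the inequalities of Jensen and Markov. ∎

## 4. Universally consistent vertex classification

Let the pairs $(X_i,Y_i)$ be i.i.d., with the edges independent of the labels given the positions. Put $N=n+1$. We observe $A$ and $Y_1,\dots,Y_n$. Write $p(x)=\mathbb P[Y_1=1\mid X_1=x]$ and set $\operatorname{sign}0=-1$.

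The loss $\varphi:\mathbb R\to[0,\infty)$ is convex and differentiable, with $\varphi'(0)<0$. Let $R_\varphi(f)=\mathbb E\varphi(Y_1f(X_1))$, and let $R_\varphi^*$ be its infimum over measurable $f$. By [2, Theorems 1 and 2], there is a nondecreasing function $\omega$, positive on $(0,1]$, such that
$$\omega\big(\mathbb P[\operatorname{sign}s\ne Y_1]-L^*\big)\le\mathbb E\varphi(Y_1s)-R_\varphi^*\tag{4.1}$$
for every random score $s$ that is conditionally independent of $Y_1$ given $X_1$. (Apply their result to the covariate $(X_1,s)$.)

For $b\ge0$, let $[t]_b$ be the point of $[-b,b]$ nearest to $t$, and put $\varphi_b(t)=\varphi([t]_b)$. This function is Lipschitz with constant
$$C_b=\max\{|\varphi'(-b)|,|\varphi'(b)|\}\ge|\varphi'(0)|.$$
The absolute values are omitted in [16], but (4.3) below requires them. The loss decreases on $(-\infty,0]$, and it is either nonincreasing or eventually nondecreasing. Therefore
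$$\varphi_b\le\varphi+\gamma_b,\qquad\text{where}\quad\gamma_b=\varphi(b)-\inf_{t\ge b}\varphi(t)\to0\quad(b\to\infty).\tag{4.2}$$

Fix $\varepsilon\in(0,1/4)$. The dimension rule of [16] is
$$d_n=\max\Big\{d\le n:\ \frac{\lambda_d(A)-\lambda_{d+1}(A)}n\ge32\sqrt{dC_d}\,\Big(\frac{d\log n}n\Big)^{1/4-\varepsilon}\Big\}.\tag{4.3}$$
If no $d$ qualifies, we take $d_n=0$ and all scores equal to zero. From now on $d=d_n$. Let $\tilde w$ be any minimizer, chosen measurably from the observations, of
$$\hat R_n(w)=\frac1n\sum_{i\le n}\varphi(Y_i\langle w,Z_i\rangle)\quad\text{over }\|w\|\le d.$$

An independent test vertex is a new draw $(X,Y)$ together with its vector $a\in\{0,1\}^N$ of edges to the graph. It is embedded at $\zeta=Z^\dagger a$, where $\dagger$ denotes the pseudoinverse. The same formula sends the $i$th column of $A$ to $Z_i$. With $\mathcal D_n=(A,(X_i,Y_i)_{i\le N})$, put
$$R_{\varphi,n}(w)=\mathbb E[\varphi_d(Y\langle w,\zeta\rangle)\mid\mathcal D_n],\qquad L_n(w)=\mathbb P[\operatorname{sign}\langle w,\zeta\rangle\ne Y\mid\mathcal D_n].$$

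One more definition is needed, only for the embedded vertex $n+1$. Call $\varphi$ *regular* if, for some $c\in(0,1]$,
$$|\varphi'(t')-\varphi'(t)|\ge c\,|\varphi'(t)|\,\frac{|t'-t|}{1+|t|+|t'|}\quad\text{for all }t'\in\mathbb R\text{ and }t\in J:=\{\varphi<\inf\varphi+c\}.\tag{4.4}$$
This excludes nearly linear sloping pieces arbitrarily close to the infimum. The exponential and logit losses are regular, because $\log|\varphi'|$ has slope at most $-1/2$ on $[0,\infty)$. Direct substitution shows that $(1-t)^2$ and $(1-t)_+^2$ are regular too.

**Theorem 4.1.** *Let $\kappa$ be universal and let $\mathscr K$ have infinite rank.*

*(a) For every such distribution, every loss and every minimizer, $R_{\varphi,n}(\tilde w)\to R_\varphi^*$ and $L_n(\tilde w)\to L^*$, almost surely and in mean.*

*(b) The embedded vertex satisfies $\mathbb P[\operatorname{sign}\langle\tilde w,Z_{n+1}\rangle\ne Y_{n+1}]\to L^*$ if either*

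* *(i) $0<p(X_1)<1$ almost surely, or*
* *(ii) $\varphi$ is regular and $\tilde w$ is the minimizer of least norm.*

**Remark.** If $F$ is supported on $r$ points, then eventually $d_n\le r$, and the constraint $\|w\|\le d_n$ stops relaxing. Take the Gaussian kernel, the square loss, and two very close atoms with masses $0.9$ and $0.1$ and labels $1$ and $-1$. Their scores are forced to be nearly equal, so both are near $0.8$. The error then tends to $0.1$ although $L^*=0$. The rank assumption is therefore necessary.

The proof of (a) has three steps. We first extract from (4.3) that $\lambda_d(A)$ is large. We then bound the estimation error using the first identity in (2.1), and the approximation error using the second.

**Lemma 4.2.** *Almost surely $d_n\to\infty$. For all large $n$ we have $dC_d\le n^{1/2-2\varepsilon}$, and on $\mathcal E\cap\{d\ge1\}$,*
$$dC_d\le n^{-1/2-2\varepsilon}\lambda_d(A).$$

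*Proof.* By (2.3), $\mathcal E$ and Weyl's inequality, $\lambda_k(A)/n\to\lambda_k$ almost surely for each $k$. Infinitely many $k$ have $\lambda_k>\lambda_{k+1}$, and each of them eventually qualifies in (4.3). So $d_n\to\infty$.

Let $\Gamma=\lambda_d(A)-\lambda_{d+1}(A)\le2n$. Squaring (4.3) gives $512\,dC_d\le n^{-1/2-2\varepsilon}\Gamma$ for $n\ge3$, which implies the first bound. Since $dC_d\ge|\varphi'(0)|$, it also implies $\Gamma\ge10\sqrt N$ for large $n$. On $\mathcal E$ we have $\lambda_{d+1}(A)\ge-5\sqrt N$, because $K$ is positive semidefinite. Hence $\lambda_d(A)\ge\Gamma/2$. ∎

**Proposition 4.3.** *Almost surely and in mean,*
$$\Delta_n:=\sup_{\|w\|\le d}\Big|R_{\varphi,n}(w)-\frac1n\sum_{i\le n}\varphi_d(Y_i\langle w,Z_i\rangle)\Big|\to0.$$

*Proof.* If $d=0$ then $\Delta_n=0$. Work on $\mathcal E\cap\{d\ge1\}$ with $n$ large. Given $\|w\|\le d$, put
$$h=US^{-1/2}w,\qquad f=\sum_{j\le N}h_j\kappa_{X_j}.$$
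By Lemma 4.2 and $\lambda_d(A)\le n$,
$$\|h\|\le\frac d{\sqrt{\lambda_d(A)}}\le\frac{n^{-2\varepsilon}}{C_d},\qquad \|f\|_{\mathscr H}=\sqrt{h^TKh}\le r_d:=\frac{\sqrt N\,n^{-2\varepsilon}}{C_d}.\tag{4.5}$$

The scores $\langle w,Z_i\rangle$ are the entries of $Ah$, and the values $f(X_i)$ are the entries of $Kh$. Therefore
$$\frac1n\sum_{i\le n}|\langle w,Z_i\rangle-f(X_i)|\le\frac{\|(A-K)h\|}{\sqrt n}\le10\|h\|.$$
Given $\mathcal D_n$ and $(X,Y)$, the test score $\langle w,\zeta\rangle=h^Ta$ has mean $f(X)$ and variance at most $\|h\|^2/4$. Replacing all scores by values of $f$ gives
$$\Delta_n\le11n^{-2\varepsilon}+\sup_{\|f\|_{\mathscr H}\le r_d}\Big|R_{\varphi_d}(f)-\frac1n\sum_{i\le n}\varphi_d(Y_if(X_i))\Big|.$$

For a fixed value of $d$, this supremum involves only i.i.d. data. Apply (B.2) with $t=3\log n$ to each of the $n$ possible values. We obtain $\Delta_n=O(n^{-2\varepsilon}\sqrt{\log n})$ outside an event of probability at most $2n^{-2}+e^{-N}$. The Borel–Cantelli lemma gives almost sure convergence. Convergence in mean follows because $\Delta_n\le2dC_d\le2\sqrt n$ always. ∎

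**Proposition 4.4.** *Let $M_n=\min_{\|w\|\le d}\frac1n\sum_{i\le N}\varphi(Y_i\langle w,Z_i\rangle)$. Then $\limsup M_n\le R_\varphi^*$ almost surely.*

*Proof.* Fix $g\in\mathscr H$ and put
$$b=\|g\|_\infty,\qquad v=(g(X_i)/N)_{i\le N},\qquad w=Z^Tv.$$
Then $\|w\|\le\sqrt N\|v\|\le b$. By Lemma 4.2, for all large $n$ the vector $w$ is feasible and $Zw=APv$. By (2.2), the entries of $Zw$ then lie in $[-b,b]$.

Since $\operatorname{tr}K\le N$, Weyl's inequality shows that on $\mathcal E$ the eigenvalues of $A$ after the $d$th lie in $[-5\sqrt N,\ N/d+5\sqrt N]$. Hence $\|AP-K\|\le N/d+10\sqrt N$. Also $(Kv)_i=(\mathscr K_Ng)(X_i)$. By (2.3),
$$\frac1N\sum_{i\le N}|\langle w,Z_i\rangle-(\mathscr Kg)(X_i)|\le b\Big(\frac1d+\frac{10}{\sqrt N}\Big)+\|(\mathscr K_N-\mathscr K)g\|_{\mathscr H}\to0.$$
As $|\mathscr Kg|\le b$ and $\varphi$ is Lipschitz on $[-b,b]$, the strong law gives $\limsup M_n\le R_\varphi(\mathscr Kg)$ almost surely.

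It remains to check that $\inf_gR_\varphi(\mathscr Kg)=R_\varphi^*$, for we can then use a minimizing sequence of $g$. By (4.2), bounded functions suffice in the infimum defining $R_\varphi^*$. A bounded function is an $L^1(F)$ limit of continuous functions with the same bound, so continuous functions suffice. By universality, so do elements of $\mathscr H$. Finally, $\mathscr H=\ker\mathscr K\oplus\overline{\operatorname{ran}\mathscr K}$, and every $f\in\ker\mathscr K$ vanishes almost everywhere because $\mathbb Ef(X_1)^2=\langle\mathscr Kf,f\rangle_{\mathscr H}$. So the range of $\mathscr K$ suffices. ∎

*Proof of Theorem 4.1(a).* Since $\varphi\ge0$, we have $\hat R_n(\tilde w)\le M_n$. By (4.2),
$$R_\varphi^*\le R_{\varphi,n}(\tilde w)\le M_n+\gamma_d+\Delta_n.$$
Lemma 4.2 and the two propositions show that the right side has upper limit at most $R_\varphi^*$ almost surely. The same holds for its mean by Fatou's lemma, since $M_n\le2\varphi(0)$ and $\gamma_d$ is bounded. The claim for $L_n$ follows from (4.1), applied conditionally on $\mathcal D_n$, and bounded convergence. ∎

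**Remark.** The almost sure statement needs no truncation if $C_{b+1}\le\rho\,C_b$ for a constant $\rho$, as holds for the exponential, logit and square losses. In that case $|\varphi(s)-\varphi_d(s)|\le C_d\,\rho^{1+u}u$, where $u=(|s|-d)_+$. In the proof of Proposition 4.3 we have $h^TAh=\|w\|^2$, so
$$\|f\|_\infty\le d\big(1+5\sqrt N/\lambda_d(A)\big)^{1/2}\le d+O(n^{-2\varepsilon})/C_d.$$
By Hoeffding's lemma and (4.5), $h^Ta-f(X)$ is conditionally sub-Gaussian with scale at most $n^{-2\varepsilon}/C_d$. Truncation therefore changes the risk by $O(n^{-2\varepsilon})$ on $\mathcal E$.

For part (b) we compare $\tilde w$ with the fit that uses all $N$ labels. For $\mu\ge0$, let $\hat w$ minimize
$$G(w)=\sum_{j\le N}\varphi(Y_j\langle w,Z_j\rangle)+\mu\|w\|^2$$
over $\|w\|\le d$. Let $w^{(i)}$ minimize, over the same ball, the function $G_i$ obtained by deleting the $i$th summand. Put $v_i=w^{(i)}-\hat w$, $m_j=Y_j\langle\hat w,Z_j\rangle$ and $u_{ij}=Y_j\langle v_i,Z_j\rangle$. The optimality conditions $\langle\nabla G_i(w^{(i)}),v_i\rangle\le0\le\langle\nabla G(\hat w),v_i\rangle$ give
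$$\sum_{j\ne i}\big(\varphi'(m_j+u_{ij})-\varphi'(m_j)\big)u_{ij}+2\mu\|v_i\|^2\le\varphi'(m_i)\,u_{ii}.\tag{4.6}$$
Every term on the left is nonnegative, by convexity.

*Proof of Theorem 4.1(b).* Take $\mu=0$ and $w^{(N)}=\tilde w$. Choose $\hat w$ of least norm, so that it treats the vertices symmetrically. Put $s=\langle\tilde w,Z_N\rangle$ and $\hat s=\langle\hat w,Z_N\rangle$, and let $q=\min\{p(X_N),1-p(X_N)\}$.

*Step 1: the full fit is consistent.* Redraw all labels independently given the positions, obtaining $Y_i'$. Let $\Delta_n'$ be the corresponding version of $\Delta_n$, which has the same law. Since $R_{\varphi,n}(\cdot)$ does not depend on $Y_1,\dots,Y_N$,
$$\frac1n\sum_{i\le n}\varphi_d(Y_i'\langle\hat w,Z_i\rangle)\le M_n+\gamma_d+\Delta_n+\Delta_n'.$$
Taking means and using exchangeability gives
$$\mathbb E\varphi_d(Y_N'\hat s)\to R_\varphi^*.\tag{4.7}$$
Let $D$ and $\hat D$ be the events that $\operatorname{sign}s$ and $\operatorname{sign}\hat s$, respectively, differ from the Bayes label of $X_N$. By (4.1) and (4.7), $\mathbb E[(1-2q)1_{\hat D}]\to0$. The excess error that we must bound is $\mathbb E[(1-2q)1_D]$.

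*Step 2: random labels.* If $\operatorname{sign}s=Y_N$, then $\operatorname{sign}\hat s=Y_N$. Otherwise $m_N\le0$ and $u_{NN}>0$, which would make the right side of (4.6) negative. So $\hat D$ occurs whenever $D$ occurs and $Y_N$ is not the Bayes label. Given $X_N$ and $s$, the latter has probability $q$. Hence
$$\mathbb E[q(1-2q)1_D]\le\mathbb E[(1-2q)1_{\hat D}]\to0.$$
Splitting at $q=\tau$ and letting $\tau\downarrow0$ gives $\mathbb E[(1-2q)1_D1_{q>0}]\to0$. This proves case (i).

*Step 3: deterministic labels.* In case (ii) it remains to treat the event $\{q=0\}$. Decrease $c$ in (4.4) so that $J=(t_0,t_1)$ with $0<t_0<t_1\le\infty$. Given $X_N$ and $\hat s$, the excess conditional risk in (4.7) is nonnegative, and on $\{q=0\}$ it equals $\varphi_d(m_N)-\inf\varphi$. For large $d$, $[m_N]_d\in J$ implies $m_N\in J$. Thus $\mathbb P[q=0,\ m_N\notin J]\to0$.

On $\mathcal E$, all scores are $O(n^{1/2-2\varepsilon})$ by (2.2) and (4.5), and so is $d$ by Lemma 4.2. Lemma A.1 and exchangeability now give
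$$\mathbb E\big[|u_{NN}|\,1_{m_N\in J}\,1_{\mathcal E}\big]=O(n^{-4\varepsilon}).$$
Since $Y_Ns=m_N+u_{NN}$, we conclude that $\mathbb P[q=0,\ Y_Ns\le0]\to0$. ∎

## 5. Conclusions

The proof of Theorem 4.1(a) uses the rule (4.3) only through Lemma 4.2. The spectral gap therefore plays no role beyond making $\lambda_d(A)$ large, and any rule satisfying the conclusions of that lemma works equally well.

For the three losses named in [16], the least-norm condition in Theorem 4.1(b) is no restriction. Indeed, on $\mathcal E$ and for large $n$, the last row of $U=AUS^{-1}$ has norm at most $\sqrt N/\lambda_d(A)<1$. The first $n$ rows of $Z$ then have rank $d$, so a strictly convex loss has a unique minimizer.

One case is left open for the embedded vertex: the least-norm minimizer of a loss that is not regular, when labels are deterministic with positive probability. Adding the vanishing penalty $n^{-1/2}\|w\|^2$ to $\hat R_n$ gives consistency in that case too. To see this, take $\mu=\sqrt n$ in the proof of (b). Proposition 4.4 is unaffected, because the vector $w$ it constructs is bounded. In place of Lemma A.1, inequality (4.6) gives $|u_{ii}|\le|\varphi'(m_i)|\,\|Z_i\|^2/(2\sqrt n)$. This suffices, since $\varphi'$ is bounded on $J$ and $\sum_i\|Z_i\|^2\le dn=o(n^{3/2})$.

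## Appendix A: Additional proofs

**Lemma A.1.** *Let $\varphi$ be regular, and suppose $|\langle w,Z_j\rangle|\le B$ for all $j$ and all $\|w\|\le d$. For $\mu=0$ and least-norm minimizers $\hat w$ and $w^{(i)}$,*
$$\sum_{i:\,m_i\in J}|u_{ii}|\le2d(1+2B)/c.$$

*Proof.* As $\mu\downarrow0$, the penalized minimizers converge to the least-norm ones. Since $J$ is open, it suffices to prove the bound for $\mu>0$.

Put $\alpha_j=|\varphi'(m_j)|\,1_{m_j\in J}$. The vectors $(\sqrt{\alpha_j}\,u_{ij})_{j\le N}$, for $i\le N$, lie in one subspace of dimension at most $d$. Let $\pi_1,\dots,\pi_N$ be the diagonal entries of the orthogonal projection onto it, so that $\sum_i\pi_i\le d$.

Fix $i$ with $m_i\in J$. If $\alpha_i=0$, then (4.6) gives $v_i=0$. Otherwise, use the Cauchy–Schwarz inequality, then (4.4), (4.6) and $|u_{ii}|\le2B$:
$$\alpha_iu_{ii}^2\le\pi_i\sum_j\alpha_ju_{ij}^2\le\pi_i\Big(\frac{1+2B}c+2B\Big)\alpha_i|u_{ii}|.$$
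In both cases $|u_{ii}|\le2\pi_i(1+2B)/c$. Summing over $i$ finishes the proof. ∎

The next example shows that the hypotheses of Theorem 4.1(b) cannot simply be dropped. No other proof depends on it.

**Proposition A.2.** *There are a universal kernel, a distribution of infinite support with $L^*=0$, a loss as in Section 4 and a choice of minimizers for which vertex $n+1$ is misclassified with probability tending to one.*

*Proof.* Let $F$ be uniform on $\{-1,1\}^{\mathbb N}$, let $Y\equiv1$, and let $\varphi(t)=(1-t)_+^2$. Enumerate the finite products of distinct coordinates as $\psi_1=1,\psi_2,\dots$, with $\psi_{2l}(x)=x_l$. The kernel
$$\kappa(x,x')=\sum_j\frac{\psi_j(x)\psi_j(x')}{2j^2}$$
takes values in $[0,1]$ and is universal by the Stone–Weierstrass theorem. Among the minimizers of $\hat R_n$, choose one with the smallest score at vertex $N$.

With probability tending to one, (3.2) holds with $t=3\log N$. Here $\lambda_j-\lambda_{j+1}\asymp j^{-3}$ and $C_j=2(1+j)$. So for large $n$, (4.3) gives $d\ge n^\beta$ for some fixed $\beta>0$, and also $\lambda_d-\lambda_{d+1}\ge n^{-1/4}$. In particular (3.3) holds for this $d$.

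Let $k=\lceil64\log n\rceil$ and
$$f(x)=3-\frac4k\sum_{l\le k}x_lX_{N,l}.$$
Then $f(X_N)=-1$. By Hoeffding's inequality, $f(X_i)\ge2$ for all $i\le n$ with probability at least $1-1/n$.

Write $f=\langle\Lambda\theta,\Phi\rangle$, where $\theta$ is supported on the first $2k\le d$ coordinates and $\|\theta\|=O(k^3)$. The vector $w=Z^T\mathbf\Phi\theta/N$ satisfies $\|w\|\le\|\theta\|\le d$ and
$$Zw=\mathbf\Phi\Lambda\theta+R\theta-A(I-P)\mathbf\Phi\Pi\theta/N.$$
The first term has entries $f(X_i)$. By (2.2), (3.2) and (3.3), the entries of the other two are $O(n^{-1/4}\sqrt t\,\|\theta\|)=o(1)$. So $w$ has zero training loss and a negative score at vertex $N$. The same is then true of $\tilde w$. ∎

## Appendix B: Concentration inequalities

We use three standard bounds. Throughout, $t>0$.

*Sums of vectors.* Let $\xi_1,\dots,\xi_m$ be independent vectors in the unit ball of a separable Hilbert space. With probability at least $1-e^{-t}$,
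$$\Big\|\sum_j(\xi_j-\mathbb E\xi_j)\Big\|\le\sqrt m\,(1+\sqrt{2t}).\tag{B.1}$$
Indeed, the left side has mean at most $\sqrt m$, and McDiarmid's inequality applies with differences $2$.

*Kernel classes* [3]. Let $\ell$ be $C$-Lipschitz. With probability at least $1-2e^{-t}$,
$$\sup_{\|f\|_{\mathscr H}\le r}\Big|\mathbb E\ell(Y_1f(X_1))-\frac1n\sum_{i\le n}\ell(Y_if(X_i))\Big|\le\frac{Cr\,(2+\sqrt{2t})}{\sqrt n}.\tag{B.2}$$
Symmetrization and contraction bound the mean of each one-sided supremum by $2Cr/\sqrt n$. McDiarmid's inequality then applies with differences $2Cr/n$.

*The event $\mathcal E$.* Let $E$ be the off-diagonal part of $A-K$. The unit sphere has a $1/4$-net of at most $9^N$ points, and $\|E\|\le2\max|u^TEu|$ over this net [17, Section 4.4]. Given the positions, Hoeffding's inequality yields $\mathbb P[|u^TEu|>2\sqrt N]\le2e^{-4N}$ for each unit vector $u$. Hence $\|A-K\|\le4\sqrt N+1$ outside an event of probability at most $2\cdot9^Ne^{-4N}\le e^{-N}$.
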